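# A note on adaptive confidence balls for a bi-dimensional density with a known rough copula density

Claude

*Autonomous unpublished manuscript*

**Abstract** Can the error of an adaptive estimator of a bi-dimensional density be read from the data when the copula density is known? We consider marginal densities that are bounded away from zero and lie in a known Hölder ball of order $s$. The copula density is positive, Hölder of order $\theta\in(0,1)$, and satisfies a matching roughness condition. If $\theta\le s/(s+1)$, the $\mathbb L^1$ error of any estimator built on half of the sample can be evaluated up to a constant factor and a remainder of order $\sqrt{\ln n/n}$. We also determine the minimax rate of goodness-of-fit testing in $\mathbb L^1$, which has three regimes. Finally, for $1\le q\le2$, honest confidence balls in $\mathbb L^q$ that adapt to every higher smoothness of the margins exist if and only if $q=1$ and $\theta\le s/(s+1)$.

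**Keywords** Bi-dimensional density estimation · Copula density · Adaptive confidence sets · Minimax testing.

**Mathematics Subject Classification** 62G15, 62G10, 62G07, 62H05.

## 1 Motivations

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with common density $h$ on $S=[0,1]^2$. Following Sklar (1959), write
$$h(x,y)=f(x)g(y)c(F(x),G(y)),\tag{1}$$
where $f,g$ are the marginal densities, $F,G$ are their distribution functions and $c$ is the copula density. Bulla et al. (2015), extending work of Liebscher (2005), study the case where $c$ is known and $\theta$-Hölder. Their wavelet plug-in estimator does not use the smoothness $s$ of the margins, and its MISE is at most of order $\max(n^{-2s/(2s+1)},n^{-\theta})$ over Hölder balls. When $\theta\le s/(s+1)$, this bound is no better than the usual bi-dimensional rate.

The user of an adaptive estimator does not know which of its rates applies. We therefore ask: does the known copula density allow one to tell, from the data, how accurate the estimate is?

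In the classical models such questions have mostly negative answers. Confidence intervals cannot adapt to smoothness (Low (1997)). Confidence balls in $\mathbb L^2$ that are valid at smoothness $s$ can adapt only up to smoothness $2s$. See Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013), and Carpentier (2013) for other $\mathbb L^q$ losses. The obstruction is the testing rate $n^{-2s/(4s+1)}$ of Ingster (1987), which holds in $\mathbb L^1$ as well as in $\mathbb L^2$. Moreover, an $\mathbb L^1$ norm is almost as hard to estimate as the function itself (Lepski et al. (1999)). Wider adaptation has been obtained by deleting part of the parameter set (Giné and Nickl (2010), Hoffmann and Nickl (2011)) or by passing to a weaker distance (Deo and Randrianarisoa (2023)).

For known copulas, the closest results concern point estimation. A smooth copula can reduce the asymptotic variance in the estimation of $F$ (Chen et al. (2006)). Einmahl and van den Akker (2011) construct a non-smooth copula under which the margins can be estimated at rate $\ln n/n$. The observation that an irregular copula is informative is thus theirs. We know of no earlier study of its effect on testing rates or adaptive confidence sets.

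We show that, when the Hölder exponent of $c$ is exact in the sense of (A3) below, the classical obstruction disappears in $\mathbb L^1$ precisely for $\theta\le s/(s+1)$. No self-similarity is required of the unknown margins. The reason is that an error of size $t$ in $F$ misaligns the oscillations of $c$ that are finer than $|t|$, whatever the sign of $t$. Errors at different places then add up instead of cancelling, and a single empirical mean measures their total.

Section 2 gives the assumptions and the evaluation of the loss. Section 3 treats testing and confidence balls. Section 4 provides examples, and Section 5 contains the proofs.

## 2 Evaluation of the loss

### 2.1 Assumptions on the model

We write $|\cdot|$ for the maximum norm, $[\psi]_\beta$ for the Hölder seminorm of order $\beta\in(0,1]$, and $\operatorname{osc}_Q\psi=\sup_Q\psi-\inf_Q\psi$.

Fix $M>1$. For $s>0$ and $l=\lceil s\rceil-1$, let $\mathcal F_s$ be the set of densities $f$ on $[0,1]$ such that
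$$f\ge 1/M,\qquad \max_{0\le k\le l}\|f^{(k)}\|_\infty\le M,\qquad [f^{(l)}]_{s-l}\le M.$$
Let $\mathcal H_s$ be the set of densities (1) with $f,g\in\mathcal F_s$. These sets decrease as $s$ grows. All of them contain $c$, which corresponds to uniform margins.

**(A1)** We have $h\in\mathcal H_s$, with $s$ and $M$ known. The true margins may be smoother.

**(A2)** The copula density $c$ is known and positive on $S$, and $[c]_\theta<\infty$ for some $\theta\in(0,1)$.

**(A3)** There exist $\kappa,r_0>0$, $K\ge1$ and a closed interval $I\subset(0,1)$ of positive length with the following property. Let $z=(z_1,z_2)$ satisfy $0<|z|\le r_0$. Let $Q$ be a closed axis-parallel square of side $K|z|$ with $Q\cup(Q+z)\subset S$. Then
$$\operatorname{osc}_Q\big(c(\cdot+z)-c\big)\ge\kappa|z|^\theta$$
whenever $|z_1|\ge|z_2|$ and $Q\subset[0,1]\times I$, or $|z_2|\ge|z_1|$ and $Q\subset I\times[0,1]$.

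Apart from positivity and the exclusion of $\theta=1$, (A2) is assumption (H3) of Bulla et al. (2015). Assumption (A3) says that this Hölder bound is attained throughout one horizontal strip and one vertical strip. It concerns only the known function $c$.

Throughout the note we set
$$\gamma=\frac{s}{s+1},\qquad \ell_n=\sqrt{\frac{\ln n}{n}},\qquad \tau=n^{-1/(2\theta)}.$$

### 2.2 The statistic

For $\rho\in(0,1)$, put $k_\rho(\xi)=\rho^{-2}(1-|\xi|/\rho)_+$ and
$$\varphi_\rho(\xi)=\rho^{-\theta}\int_S\big(c(\xi)-c(\zeta)\big)k_\rho(\xi-\zeta)\,d\zeta,\qquad \xi\in S.$$
This is the normalized detail of $c$ at scale $\rho$. Let $\mathcal D_n$ be the set of numbers $2^{-j}$, $j\in\mathbb N$, lying in $[\tau,n^{-1/4}]$. For $\beta\in(0,\theta]$, put
$$\Phi_\beta=\sum_{\rho\in\mathcal D_n}\rho^{\beta-\theta}\varphi_\rho .$$
Let $h_0\in\mathcal H_s$ be a candidate density, with marginal densities $f_0,g_0$ and distribution functions $F_0,G_0$. With $m=\lfloor n/4\rfloor$, define
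$$T_\beta(h_0)=\frac1m\sum_{i=1}^m\left[\Phi_\beta\big(F_0(X_i),G_0(Y_{m+i})\big)-\frac{\Phi_\beta}{c}\big(F_0(X_i),G_0(Y_i)\big)\right].\tag{2}$$
This statistic uses only the first half of the sample, and compares mismatched pairs with true pairs. Its mean is governed by the quantities
$$D_\beta=\int_0^1|F-F_0|^\beta+\int_0^1|G-G_0|^\beta,\qquad d=\max\big(\|F-F_0\|_\infty,\|G-G_0\|_\infty\big).$$

**Proposition 1** *Assume (A1)–(A3) and fix $\beta\in(0,\theta)$. There exist $C,\mu>0$ such that, for $n$ large enough and all $h,h_0\in\mathcal H_s$ with $d\le2n^{-1/3}$,*
$$C^{-1}D_\theta-Cn^{-1/2}\le\mathbb E_hT_\theta(h_0)\le CD_\theta,\qquad \mathbb V_hT_\theta(h_0)\le C\ell_n^2,$$
$$\mathbb E_hT_\beta(h_0)\ge C^{-1}D_\beta-C\tau^\beta\big(1+n^{1/2-\mu}D_\theta\big),\qquad \mathbb V_hT_\beta(h_0)\le C\tau^{2\beta}.$$
*Both statistics have mean zero when $h=h_0$.*

### 2.3 Loss result

Let $\tilde h$ be any estimator with values in $\mathbb L^1(S)$ computed from the observations of index $i>n/2$. Let $\hat F,\hat G$ be the empirical distribution functions of these observations.

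Fix a sequence in $\mathcal H_s$ that is dense for the $\mathbb L^1$ norm, and keep those terms whose marginal distribution functions are uniformly within $n^{-1/3}$ of $\hat F,\hat G$. Let $\hat h_0$ be the first of them that minimizes $\|\tilde h-\cdot\|_1$ up to $1/n$. If no term is kept, put $\hat h_0=c$. For a constant $\Lambda>0$, define
$$\hat R=\|\tilde h-\hat h_0\|_1+\Lambda\big(|T_\theta(\hat h_0)|+\ell_n\big).\tag{3}$$

**Theorem 1** *Assume (A1)–(A3) and $\theta\le s/(s+1)$, and let $\alpha\in(0,1)$. There exist $\Lambda$, $C$ and $n_0$, which do not depend on $\tilde h$, such that for $n\ge n_0$,*
$$\inf_{h\in\mathcal H_s}\mathbb P_h\Big(\|\tilde h-h\|_1\le\hat R\le C\big(\|\tilde h-h\|_1+\ell_n\big)\Big)\ge1-\alpha .$$

The theorem applies in particular to the wavelet estimator of Bulla et al. (2015), computed on the second half of the sample. Since $\hat R$ follows the realized error down to the level $\ell_n$, it benefits from any structure that $\tilde h$ exploits, such as Besov smoothness of the margins.

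## 3 Testing and adaptive confidence balls

### 3.1 Rate of testing

For $h_0\in\mathcal H_s$ and $r>0$, let
$$\mathcal R_n(h_0,r)=\inf_\phi\Big\{\mathbb E_{h_0}\phi+\sup_{h\in\mathcal H_s,\ \|h-h_0\|_1\ge r}\mathbb E_h(1-\phi)\Big\},$$
where the infimum is over all tests. Put
$$r_n^*=\begin{cases}\sqrt{\ln n/n}&\text{if }\ 0<\theta\le\dfrac{s}{s+1},\\[2mm] n^{-s/(2\theta(s+1))}&\text{if }\ \dfrac{s}{s+1}<\theta<\dfrac{4s+1}{4s+4},\\[2mm] n^{-2s/(4s+1)}&\text{if }\ \dfrac{4s+1}{4s+4}\le\theta<1.\end{cases}$$

**Theorem 2** *Assume (A1)–(A3) and let $\alpha\in(0,1)$. There exist $C_*,C^*>0$ such that, for $n$ large enough,*
$$\sup_{h_0\in\mathcal H_s}\mathcal R_n(h_0,C^*r_n^*)\le\alpha\qquad\text{and}\qquad\mathcal R_n(c,C_*r_n^*)\ge1-\alpha .$$

Hence, for $\theta<(4s+1)/(4s+4)$, testing the bi-dimensional density is polynomially easier than testing one margin from its own sample. For Lipschitz margins and $\theta=1/2$, the rate is $\sqrt{\ln n/n}$ instead of $n^{-2/5}$.

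*Remark 1* Theorem 1 is sharp for $\alpha<1/2$. Suppose that some statistic $\hat R$ satisfies its conclusion for $\tilde h=c$, with a remainder $r_n$ in place of $\ell_n$. Rejecting when $\hat R>Cr_n$ gives $\mathcal R_n(c,2Cr_n)\le2\alpha$. By Theorem 2, $r_n$ is at least of order $r_n^*$. So neither the logarithm nor the condition $\theta\le s/(s+1)$ can be removed.

### 3.2 Rate of estimation

Adaptation needs a benchmark. For $s'\ge s$, put
$$\vartheta_n(s')=n^{-\sigma/(2\sigma+1)},\qquad\sigma=\min\big(s',\theta(s'+1)\big).$$

**Proposition 2** *Assume (A1)–(A3). There is an estimator $\hat h$ such that, for every $s'\ge s$ and $n$ large enough,*
$$\sup_{h\in\mathcal H_{s'}}\mathbb E_h\|\hat h-h\|_2^2\le C(s')\,\vartheta_n(s')^2 .$$
*The minimax $\mathbb L^1$ risk over $\mathcal H_{s'}$ is at least of order $\vartheta_n(s')$.*

This auxiliary fact follows from standard arguments. The index $\theta(s'+1)$ is the usual one for a composite function (see Baraud and Birgé (2014)).

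### 3.3 Confidence balls

Fix $\alpha\in(0,1/3)$ and $q\in[1,2]$. An $\mathbb L^q$ ball with random center $\tilde h$ and random radius $\hat R$ is *honest* if
$$\liminf_{n\to\infty}\inf_{h\in\mathcal H_s}\mathbb P_h\big(\|\tilde h-h\|_q\le\hat R\big)\ge1-\alpha .$$
It is *fully adaptive* if, for every $s'\ge s$, there is a constant $C(s')$ such that
$$\liminf_{n\to\infty}\inf_{h\in\mathcal H_{s'}}\mathbb P_h\big(\hat R\le C(s')\vartheta_n(s')\big)\ge1-\alpha .$$

**Theorem 3** *Assume (A1)–(A3), $\alpha\in(0,1/3)$ and $q\in[1,2]$. An honest and fully adaptive $\mathbb L^q$ ball exists if and only if $q=1$ and $\theta\le s/(s+1)$.*

In the positive case, one ball adapts to the whole range $[s,\infty)$ with no logarithmic loss. In the other cases we do not determine the largest range of partial adaptation. Our construction uses $s$ and $M$, and we make no claim about its computational cost.

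## 4 Examples

Let $W(u)=\sum_{j\ge0}2^{-j\theta}\cos(2\pi2^ju)$ be the Weierstrass function. It is $\theta$-Hölder (Hardy (1916)) and has integral zero on $[0,1]$.

**Proposition 3** *Let $c_*$ be a positive Lipschitz copula density, let $\theta\in(0,1)$, and let $0<|\lambda|<\min c_*/\|W\|_\infty^2$. Then*
$$c(u,v)=c_*(u,v)+\lambda W(u)W(v)$$
*is a copula density satisfying (A2) and (A3).*

Thus every positive Lipschitz copula density is a uniform limit of densities covered by our results. The choice $c_*=1$ gives a family of Farlie–Gumbel–Morgenstern type.

*Remark 2* Assumption (A3) cannot simply be dropped. Suppose that $c$ satisfies (A2) and is uniformly Lipschitz in $u$ on some vertical strip. This holds for the Huang–Kotz density used by Bulla et al. (2015). Then the testing rate is no faster than $n^{-2s/(4s+1)}$ (see the first prior in the proof of Theorem 2). By the argument of Remark 1, the conclusion of Theorem 1 fails for $\alpha<1/2$.

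## 5 Proofs

The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ may depend on $c,\theta,s,M$, and on $\alpha,\beta,s'$ when these appear. They never depend on $n$, $h$ or $h_0$.

For $h,h_0\in\mathcal H_s$, put $a=F\circ F_0^{-1}-\mathrm{id}$ and $b=G\circ G_0^{-1}-\mathrm{id}$. For $\xi=(u,v)\in S$, put
$$z(\xi)=(a(u),b(v)),\qquad\Psi(\xi)=\xi+z(\xi),\qquad J(\xi)=(1+a'(u))(1+b'(v)),$$
$$\bar c=c\circ\Psi,\qquad w=c-\bar c,\qquad\eta=\max(\|a'\|_\infty,\|b'\|_\infty).$$
The map $\Psi$ is a diffeomorphism of $S$ with Jacobian $J$. Under $\mathbb P_h$, the vector $(F_0(X_1),G_0(Y_1))$ has density $J\bar c$, and $(F_0(X_1),G_0(Y_2))$ has density $J$. Since $1+a'=(f/f_0)\circ F_0^{-1}$, and similarly for $b$, we have
$$J\asymp1,\qquad[J]_{s\wedge1}+[\bar c]_\theta+[w]_\theta\lesssim1,\qquad|w|\lesssim|z|^\theta,\qquad\int_S|z|^\beta\asymp D_\beta .$$
Moreover $\sup|z|=d$, and $z$ is $\eta$-Lipschitz.

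The first lemma is an inequality of Gagliardo–Nirenberg type.

**Lemma 1** *We have $\eta\lesssim d^\gamma$ and $\|f-f_0\|_1+\|g-g_0\|_1\lesssim D_\gamma$.*

**Proof.** Let $A=F-F_0$ and let $B\subset[0,1]$ be an interval. Let $P$ be the Taylor polynomial of $A$ of degree $\lceil s\rceil$ at a point of $B$. Then $|A-P|\lesssim|B|^{s+1}$ and $|A'-P'|\lesssim|B|^s$ on $B$. By scaling and compactness in finite dimension,
$$|B|\sup_B|P'|\lesssim\Big(\frac1{|B|}\int_B|P|^\gamma\Big)^{1/\gamma}.$$
Therefore
$$\sup_B|A'|\lesssim\frac1{|B|}\Big(\frac1{|B|}\int_B|A|^\gamma\Big)^{1/\gamma}+|B|^s.\tag{4}$$
Taking $|B|=d^{1/(s+1)}$ gives $\|A'\|_\infty\lesssim d^\gamma$.

Now consider the maximal dyadic intervals $B$ such that $\int_B|A|^\gamma\ge|B|^{s+1}$. They have disjoint interiors, they cover $\{A\ne0\}$ by continuity, and $[0,1]$ is not one of them. Applying (4) to the parent of such a $B$ gives $\sup_B|A'|\lesssim|B|^s$. Hence $\int_B|A'|\lesssim\int_B|A|^\gamma$. Since $A'=0$ almost everywhere on $\{A=0\}$, summing over $B$ gives $\|A'\|_1\lesssim\int_0^1|A|^\gamma$. The same argument applies to $G-G_0$. □

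Let $I'$ be the middle third of $I$ and let $K'=K+1$. Let $\Omega$ be the set of $\xi=(u,v)$ with $z(\xi)\neq0$ such that either $|a(u)|\ge|b(v)|$ and $v\in I'$, or $|b(v)|\ge|a(u)|$ and $u\in I'$.

**Lemma 2** *Suppose that $d$ is smaller than a suitable constant.*

*(i) For $\beta\in(0,1)$, we have $\int_\Omega|z|^\beta\gtrsim D_\beta$.*

*(ii) Let $\xi_0\in\Omega$ and $r=|z(\xi_0)|$. The set $\{\xi\in S:|\xi-\xi_0|\le K'r\}$ contains two sets $Q_1,Q_2$, each of area $\gtrsim r^2$, such that $|w(\xi)-w(\zeta)|\gtrsim r^\theta$ on $Q_1\times Q_2$.*

*(iii) We have $\|h-h_0\|_1\asymp\|f-f_0\|_1+\|g-g_0\|_1+D_\theta$.*

**Proof.** (i) The set $\Omega$ contains every point of $I'\times I'$ at which $z\ne0$. So $\int_{I'}|b|^\beta\lesssim\int_\Omega|z|^\beta$. On $[0,1]\times I'$ we have
$$|a(u)|^\beta\le|z(\xi)|^\beta\mathbf 1_\Omega(\xi)+|b(v)|^\beta .$$
Integration gives $\int_0^1|a|^\beta\lesssim\int_\Omega|z|^\beta$. The bound for $b$ is symmetric.

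(ii) Choose a square $Q\subset[r,1-r]^2$ of side $Kr$, all of whose points are within $K'r$ of $\xi_0$. For small $d$, (A3) applies to $Q$ and the shift $z(\xi_0)$. On $Q$, the function $w$ differs from $c-c(\cdot+z(\xi_0))$ by at most $[c]_\theta(\eta K'r)^\theta$. By Lemma 1, this is at most $\kappa r^\theta/4$ for small $d$. So $\operatorname{osc}_Qw\ge\kappa r^\theta/2$. Since $[w]_\theta\lesssim1$, we may take for $Q_1,Q_2$ the neighborhoods in $Q$ of a maximizer and a minimizer of $w$, with radius a small fixed multiple of $r$.

(iii) Part (ii) gives $r^\theta\lesssim r^{-2}\int_{|\xi-\xi_0|\le K'r}|w(\xi)|\,d\xi$. Integrating over $\xi_0\in\Omega$ and using (i),
$$D_\theta\lesssim\int_S|w(\xi)|\int_\Omega\frac{\mathbf 1\{|\xi-\xi_0|\le K'|z(\xi_0)|\}}{|z(\xi_0)|^2}\,d\xi_0\,d\xi .$$
We may assume $\eta K'\le1/2$. The indicator then forces $|z(\xi_0)|\asymp|z(\xi)|$, so the inner integral is bounded. Thus $\|w\|_1\asymp D_\theta$. The claim now follows from the triangle inequality, because
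$$\|h-h_0\|_1=\|J\bar c-c\|_1=\|(J-1)c-Jw\|_1$$
and
$$\|J-1\|_1\le\|f-f_0\|_1+\|g-g_0\|_1\le2\|h-h_0\|_1 .\qquad\square$$

**Proof of Proposition 1.** From the densities identified above,
$$\mathbb E_hT_\beta(h_0)=\sum_{\rho\in\mathcal D_n}\rho^{\beta-\theta}\int_S\varphi_\rho\frac{Jw}{c},\qquad 0<\beta\le\theta.\tag{5}$$
This vanishes when $h=h_0$. In Steps 1–3 we may therefore assume $\eta>0$. By Lemma 1, $\eta\lesssim n^{-\gamma/3}$.

Write $\Delta\psi=\psi(\xi)-\psi(\zeta)$ and $\langle U\rangle=\iint_{S^2}U(\xi,\zeta)k_\rho(\xi-\zeta)\,d\xi\,d\zeta$. By the symmetry of $k_\rho$,
$$\int_S\varphi_\rho\psi=\tfrac12\rho^{-\theta}\langle\Delta c\,\Delta\psi\rangle.\tag{6}$$

*Step 1: a nonnegative main term.* We use the identities
$$\Delta(Jw/c)=(J/c)(\xi)\,\Delta w+w(\zeta)\,\Delta(J/c),\qquad2\,\Delta c\,\Delta w=(\Delta w)^2+(\Delta c)^2-(\Delta\bar c)^2.$$
Put
$$V_\rho=\big\langle(J/c)(\xi)(\Delta w)^2\big\rangle,\qquad U=\frac{(\Delta c)^2}{c(\xi)},\qquad\bar U=\frac{(\Delta\bar c)^2}{\bar c(\xi)}.$$
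The term $\langle w(\zeta)\,\Delta c\,\Delta(J/c)\rangle$ is $O(\rho^{\theta+(s\wedge\theta)}D_\theta)$. Replacing $(\Delta\bar c)^2/c(\xi)$ by $\bar U$ costs $O(\rho^{2\theta}D_\theta)$. Hence (6) gives
$$4\rho^\theta\int_S\varphi_\rho\frac{Jw}c=V_\rho+\big\langle J(\xi)(U-\bar U)\big\rangle+O\big(\rho^{\theta+(s\wedge\theta)}D_\theta\big).\tag{7}$$

*Step 2: the middle term of (7).* This is a commutator estimate, in the spirit of DiPerna and Lions (1989). We first show that, for every $\theta$-Hölder function $e$ on $S$,
$$\Big|\int_S(J-1)e\Big|\lesssim[e]_\theta\,\eta^{1-\theta}D_\theta.\tag{8}$$
Let $\tilde a=a/(2\eta)$. Then $u\mapsto u+\tilde a(u)$ is a diffeomorphism of $[0,1]$. For a $\theta$-Hölder function $\psi$ on $[0,1]$, a change of variables gives
$$\int_0^1\tilde a'\psi=\int_0^1(1+\tilde a'(u))\big(\psi(u)-\psi(u+\tilde a(u))\big)\,du .$$
So $|\int a'\psi|\lesssim[\psi]_\theta\,\eta^{1-\theta}\int|a|^\theta$, and likewise for $b$. Writing $J-1=a'(u)(1+b'(v))+b'(v)$ and applying these bounds to the sections of $e$ proves (8).

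Next, change both variables by $\Psi$ in $\langle U\rangle$. This yields
$$\begin{aligned}\big\langle J(\xi)(U-\bar U)\big\rangle={}&\big\langle(J(\xi)-1)U\big\rangle+\big\langle(J(\zeta)-1)J(\xi)\bar U\big\rangle\\&+\iint_{S^2}J(\xi)J(\zeta)\,\bar U\,\big[k_\rho(\Psi(\xi)-\Psi(\zeta))-k_\rho(\xi-\zeta)\big]\,d\xi\,d\zeta .\end{aligned}$$

The first two terms have the form $\int(J-1)e$, with respectively
$$e(\xi)=\int_SUk_\rho(\xi-\zeta)\,d\zeta\qquad\text{and}\qquad e(\zeta)=\int_SJ(\xi)\bar Uk_\rho(\xi-\zeta)\,d\xi .$$
In both cases $|e|\lesssim\rho^{2\theta}$. Move the free variable by $r\le\rho$. On the relevant region, which has area $O(\rho^2)$, the functions $U$ and $\bar U$ change by $O(\rho^\theta r^\theta)$ and the kernel changes by at most $r\rho^{-3}$. So $e$ changes by $O(\rho^\theta r^\theta+\rho^{2\theta-1}r)=O(\rho^\theta r^\theta)$. Thus $[e]_\theta\lesssim\rho^\theta$, and by (8) both terms are $O(\rho^\theta\eta^{1-\theta}D_\theta)$.

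In the third term, the integrand vanishes unless $|\xi-\zeta|\le2\rho$, since $\eta\le1/2$. There $\bar U\lesssim\rho^{2\theta}$, and the bracket is bounded in absolute value by
$$\rho^{-3}|\Delta z|\le\rho^{-3}(2\eta\rho)^{1-\theta}\big(|z(\xi)|^\theta+|z(\zeta)|^\theta\big).$$
So this term is also $O(\rho^\theta\eta^{1-\theta}D_\theta)$.

With $\mu=\min\{(s\wedge\theta)/4,\ \gamma(1-\theta)/3\}$, we conclude that
$$\int_S\varphi_\rho\frac{Jw}c=\tfrac14\rho^{-\theta}V_\rho+O(n^{-\mu}D_\theta),\qquad\rho\in\mathcal D_n.\tag{9}$$

*Step 3: the size of $V_\rho$.* We have $|\Delta w|\lesssim\min(\rho^\theta,|z(\xi)|^\theta+|z(\zeta)|^\theta)$ when $|\xi-\zeta|\le\rho$. So $V_\rho\lesssim\int_S\min(\rho,|z|)^{2\theta}$. Summing two geometric series gives
$$\sum_{\rho\in\mathcal D_n}\rho^{-\theta}V_\rho\lesssim D_\theta.\tag{10}$$

For the reverse bound, let
$$\Omega_\rho=\{\xi_0\in\Omega:\ \rho/(8K')<|z(\xi_0)|\le\rho/(4K')\}.$$
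If $\xi_0\in\Omega_\rho$, then $k_\rho(\xi-\zeta)\ge\rho^{-2}/2$ on the set $Q_1\times Q_2$ of Lemma 2(ii). Hence
$$\big\langle\mathbf 1\{|\xi-\xi_0|\le\rho\}(\Delta w)^2\big\rangle\gtrsim\rho^{2+2\theta}.$$
Integrating over $\xi_0\in\Omega_\rho$ gives $V_\rho\gtrsim\rho^{2\theta}\operatorname{area}(\Omega_\rho)$. For large $n$, the sets $\Omega_\rho$, $\rho\in\mathcal D_n$, cover $\Omega\cap\{|z|>\tau\}$, because $|z|\le2n^{-1/3}$. By Lemma 2(i),
$$\sum_{\rho\in\mathcal D_n}\rho^{\beta-2\theta}V_\rho\ge C^{-1}D_\beta-C\tau^\beta,\qquad0<\beta\le\theta.\tag{11}$$

Insert (9)–(11) in (5) and recall that $\tau^\theta=n^{-1/2}$. For $\beta=\theta$, the errors in (9) add up to $O(n^{-\mu}D_\theta\ln n)$, which is absorbed for large $n$. For $\beta<\theta$, they add up to $O(\tau^\beta n^{1/2-\mu}D_\theta)$. This proves the bounds on the means.

*Step 4: the variances.* We have $|\varphi_\rho|\lesssim1$. Moving $\xi$ by $r\le\rho$ changes $\rho^\theta\varphi_\rho(\xi)$ by $O(r^\theta+\rho^{\theta-1}r)$, so $[\varphi_\rho]_\theta\lesssim\rho^{-\theta}$. For $\rho'\le\rho$, formula (6) at scale $\rho'$ then gives
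$$\Big|\int_S\varphi_{\rho'}\varphi_\rho\Big|\lesssim(\rho'/\rho)^\theta .$$
The Gram matrix of the $\varphi_\rho$ thus has bounded absolute row sums, and
$$\|\Phi_\beta\|_2^2\lesssim\sum_{\rho\in\mathcal D_n}\rho^{2(\beta-\theta)}.$$
The right side is $O(\ln n)$ for $\beta=\theta$ and $O(n\tau^{2\beta})$ for $\beta<\theta$. The $m$ summands in (2) are independent, and each has second moment $O(\|\Phi_\beta\|_2^2)$. The variance bounds follow. □

**Proof of Theorem 1.** By the Dvoretzky–Kiefer–Wolfowitz inequality, $\hat F,\hat G$ are uniformly within $n^{-1/3}/2$ of $F,G$ with probability tending to one, uniformly in $h$. On this event, all terms of the dense sequence that are close enough to $h$ are kept. Hence the pair $(h,\hat h_0)$ satisfies $d\le2n^{-1/3}$, and
$$\|\tilde h-\hat h_0\|_1\le\|\tilde h-h\|_1+\frac1n,\qquad\|\hat h_0-h\|_1\le2\|\tilde h-h\|_1+\frac1n.\tag{12}$$
Since $\theta\le\gamma$, we have $D_\gamma\le D_\theta$. Lemmas 1 and 2(iii) then give $\|\hat h_0-h\|_1\asymp D_\theta$.

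Condition on the second half of the sample. By Proposition 1 and Chebyshev's inequality, with conditional probability at least $1-\alpha/2$,
$$|T_\theta(\hat h_0)|+\ell_n\asymp\|\hat h_0-h\|_1+\ell_n .$$
For $\Lambda$ large enough, this gives
$$\hat R\ge\|\tilde h-\hat h_0\|_1+\|\hat h_0-h\|_1\ge\|\tilde h-h\|_1 .$$
Together with (12), it also gives the upper bound on $\hat R$. □

**Proof of Theorem 2.** *Upper bound.* We reject $h_0$ if any of the following tests does.

1. Reject if $\max(\|\hat F-F_0\|_\infty,\|\hat G-G_0\|_\infty)>n^{-1/3}$.
2. Reject if $T_\theta(h_0)>\Lambda\ell_n$.
3. When $\theta>\gamma$, reject if $T_\gamma(h_0)>\Lambda\tau^\gamma$.
4. Apply the quadratic test of Ingster (1987) to each margin.

We recall the fourth test. Let $N=\lceil n^{2/(4s+1)}\rceil$. Let $\Pi$ be the orthogonal projection on the piecewise polynomials of degree less than $s$ on $N$ equal cells, and let $(e_k)$ be an orthonormal basis of its range. The statistic
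$$\frac1{n(n-1)}\sum_{i\ne j}\sum_k\Big(e_k(X_i)-\int e_kf_0\Big)\Big(e_k(X_j)-\int e_kf_0\Big)$$
has mean $\|\Pi(f-f_0)\|_2^2$. Its variance is $O(N/n^2+\|\Pi(f-f_0)\|_2^2/n)$, because the covariance matrix of $(e_k(X_1))_k$ has operator norm at most $M$. We reject when the statistic exceeds $\Lambda\sqrt N/n$. Since $\|f-f_0\|_1\le\|\Pi(f-f_0)\|_2+CN^{-s}$, this detects $\|f-f_0\|_1\ge Cn^{-2s/(4s+1)}$ with any prescribed probability when $C$ is large.

For $\Lambda$ and $n$ large, the overall level is at most $\alpha/2$. Let $h\in\mathcal H_s$ be such that the combined test rejects with probability less than $1-\alpha/2$. The first test forces $d\le2n^{-1/3}$. By Proposition 1, the second test then forces $D_\theta\lesssim\ell_n$.

If $\theta\le\gamma$, Lemmas 1 and 2(iii) give $\|h-h_0\|_1\lesssim\ell_n$.

If $\theta>\gamma$, note that $n^{1/2-\mu}D_\theta\to0$. The third test therefore forces $D_\gamma\lesssim\tau^\gamma$. By Lemma 1 and the fourth test,
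$$\|f-f_0\|_1+\|g-g_0\|_1\lesssim\min\big(\tau^\gamma,n^{-2s/(4s+1)}\big)=r_n^* .$$
Since $\ell_n\lesssim r_n^*$, Lemma 2(iii) gives $\|h-h_0\|_1\lesssim r_n^*$. This proves the upper bound.

*Lower bound.* Fix a nonzero smooth function $\omega$ with compact support in $(0,1)$ and $|\omega|\le1$. For an integer $N$, $\delta=1/N$ and $\mathbf t=(t_1,\dots,t_N)$, put
$$a_{\mathbf t}(u)=\sum_{k=1}^Nt_k\,\omega(Nu-k+1),\qquad h_{\mathbf t}(u,v)=(1+a_{\mathbf t}'(u))\,c(u+a_{\mathbf t}(u),v).\tag{13}$$
There is $\varepsilon_0>0$ such that $h_{\mathbf t}\in\mathcal H_s$ whenever $\max_k|t_k|\le\varepsilon_0\delta^{s+1}$.

Write $h_{\mathbf t}=c+\sum_kH_{k,t_k}$, where $H_{k,t}$ is supported on the $k$th vertical strip and has integral zero. With $a(u)=t\omega(Nu-k+1)$,
$$H_{k,t}=a'c+\tilde H_{k,t},\qquad\tilde H_{k,t}(u,v)=(1+a'(u))\big(c(u+a(u),v)-c(u,v)\big).\tag{14}$$
Here $|\tilde H_{k,t}|\lesssim|t|^\theta$. Also $\int_0^1\tilde H_{k,t}(u,v)\,dv=0$, because $c$ has uniform margins.

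Draw the $t_k$ independently from a prior, and let $\mathbf t'$ be an independent copy of $\mathbf t$. Let $\chi^2$ be the chi-square divergence of the resulting mixture from $\mathbb P_c$. With $\mathcal I_k(t,t')=\int_SH_{k,t}H_{k,t'}/c$, we have
$$1+\chi^2=\mathbb E\Big(1+\sum_k\mathcal I_k(t_k,t_k')\Big)^n\le\prod_k\mathbb E\,e^{n\mathcal I_k(t_k,t_k')}.\tag{15}$$
If the prior gives the alternative probability $1-o(1)$, the two errors of any test add up to at least $1-\sqrt{\chi^2}-o(1)$. We use two priors, each depending on a small fixed $\varepsilon>0$.

*First prior.* Let
$$N=\big\lceil\max\big(n^{2/(4s+1)},n^{1/(2\theta(s+1))}\big)\big\rceil,$$
and let $t_k=\pm t$ with equal probabilities, where $t=\varepsilon\delta^{s+1}$. The cross terms from (14) vanish on integrating in $v$. So
$$\mathcal I_k(t_k,t_k')=t_kt_k'\|\omega'\|_2^2/\delta+O(\delta t^{2\theta}).$$
Using $\cosh x\le e^{x^2/2}$ in (15), we get
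$$1+\chi^2\le\exp\big(Cn^2t^4\delta^{-3}+Cnt^{2\theta}\big)\le\exp(C\varepsilon^{2\theta}).$$
Moreover $\|h_{\mathbf t}-c\|_1\ge\|a_{\mathbf t}'\|_1=\varepsilon\delta^s\|\omega'\|_1$. When $\theta>\gamma$ we have $\delta^s\asymp r_n^*$, and the lower bound follows in that case.

For Remark 2, use only the cells inside the Lipschitz strip and take $N=\lceil n^{2/(4s+1)}\rceil$. The same computation holds with $\theta$ replaced by $1$.

*Second prior.* This one is valid for all $\theta\in(0,1)$. Let $N=\lceil n^\nu\rceil$, and let $\mathcal T$ be the set of numbers $t=2^{-j}$ such that
$$n^{-1/2}\delta^{-1/4}\le t^\theta\le n^{-1/2}\delta^{-1/2}.$$
Fix $\nu>0$ so small that, for large $n$, every $t\in\mathcal T$ satisfies
$$t\le\min\big(\varepsilon_0\delta^{s+1},\ \delta^{2/(1-\theta)}\big).$$
The cardinality $L$ of $\mathcal T$ satisfies $L\asymp\ln n$. Let $t_k$ take each value $t\in\mathcal T$ with probability
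$$\pi_t=\varepsilon(nL)^{-1/2}t^{-\theta},$$
and the value $0$ otherwise. This is possible because $\sum_t\pi_t=o(\delta^{1/4})$.

We claim that perturbations of different amplitudes are almost orthogonal:
$$|\mathcal I_k(t,t')|\lesssim\delta\,(tt')^\theta\,(t'/t)^{\theta(1-\theta)}\qquad\text{for }t'\le t\text{ in }\mathcal T.\tag{16}$$
Put $\psi=H_{k,t}/c$ and $r=t^\theta(t')^{1-\theta}\in[t',t]$. The bound $t\le\delta^{2/(1-\theta)}$ gives
$$|\psi|\lesssim t^\theta,\qquad[\psi]_\theta\lesssim1,\qquad|H_{k,t'}|\lesssim(t')^\theta,\qquad r/\delta\le r^\theta .$$
Let $a(u)=t'\omega(Nu-k+1)$. For fixed $v$ and $0\le u_2-u_1\le r$,
$$\begin{aligned}\int_{u_1}^{u_2}H_{k,t'}(u,v)\,du&=\int_{u_2}^{u_2+a(u_2)}c(u,v)\,du-\int_{u_1}^{u_1+a(u_1)}c(u,v)\,du\\&=c(u_1,v)\big(a(u_2)-a(u_1)\big)+O(t'r^\theta)=O(t'r^\theta).\end{aligned}$$
Cut the base of the strip into at most $2\delta/r$ intervals of length at most $r$. On each of them, replace $\psi(\cdot,v)$ by its value at the left endpoint. This gives
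$$|\mathcal I_k(t,t')|\lesssim\frac\delta r\big((t')^\theta r^{1+\theta}+t^\theta t'r^\theta\big)=2\delta(t')^\theta r^\theta,$$
which is (16).

By (16), $n|\mathcal I_k|\lesssim1$ and
$$n\,\mathbb E|\mathcal I_k(t_k,t_k')|\lesssim\frac{\varepsilon^2\delta}L\sum_{t'\le t}(t'/t)^{\theta(1-\theta)}\lesssim\varepsilon^2\delta .$$
So (15) gives $1+\chi^2\le(1+C\varepsilon^2\delta)^N\le e^{C\varepsilon^2}$.

By Lemma 2(iii), $\|h_{\mathbf t}-c\|_1\gtrsim Z$, where $Z=\delta\sum_kt_k^\theta$. We have
$$\mathbb EZ=\varepsilon\sqrt{L/n},\qquad\mathbb VZ\le\sqrt{\delta/n}\;\mathbb EZ=o\big((\mathbb EZ)^2\big).$$
Hence $\|h_{\mathbf t}-c\|_1\gtrsim\varepsilon\ell_n$ with prior probability tending to one. This proves the lower bound when $\theta\le\gamma$. □

**Proof of Proposition 2.** We use two known results.

- A Hölder ball of order $s'$ and radius $M$ on $[0,1]$ has $\epsilon$-entropy at most $C\epsilon^{-1/s'}$ in the uniform norm. The constant is bounded for $s'$ in compact subsets of $(0,\infty)$ (Kolmogorov and Tikhomirov (1961)).
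- Take a finite family of densities $p$ with $\sum_pe^{-\operatorname{pen}(p)}\le1$, and let $\hat h$ minimize $-\sum_i\ln p(X_i,Y_i)+2\operatorname{pen}(p)$. Then
$$\mathbb E_h\int\big(\sqrt{\hat h}-\sqrt h\big)^2\le\min_p\{\mathrm{KL}(h,p)+2\operatorname{pen}(p)/n\}.$$
This is Li's form of the bound of Barron and Cover (1991); see Barron et al. (2008).

By (A2),
$$\|h-h_0\|_\infty\lesssim\|f-f_0\|_\infty+\|g-g_0\|_\infty+d^\theta .$$
Intersect coverings of the marginal densities at precision $\epsilon$ with coverings of the distribution functions at precision $\epsilon^{1/\theta}$. This shows that $\mathcal H_{s'}$ has uniform $\epsilon$-entropy $O(\epsilon^{-1/\sigma})$.

For $0\le j\le(\ln n)^2$, put $s_j=s+j/\ln n$ and let $\mathcal N_j\subset\mathcal H_{s_j}$ be a minimal uniform $\vartheta_n(s_j)$-net. Give its elements the penalty $\ln(\#\mathcal N_j)+j+1$, and define $\hat h$ on the union of the nets.

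All densities in $\mathcal H_s$ lie between two positive constants. So the Kullback–Leibler divergence and the squared Hellinger and $\mathbb L^2$ distances are comparable. For $h\in\mathcal H_{s'}$, take the largest $s_j\le s'$. Then $s'-s_j\le1/\ln n$ for large $n$, and
$$\mathbb E_h\|\hat h-h\|_2^2\lesssim\vartheta_n(s_j)^2+\ln n/n\lesssim\vartheta_n(s')^2 .$$

For the lower bound, use (13) with $N=\lceil n^{1/(2\sigma+1)}\rceil$ and $t_k\in\{0,\varepsilon\delta^{s'+1}\}$, where $\varepsilon$ is small and fixed. These densities belong to $\mathcal H_{s'}$. By Lemma 2(iii),
$$\|h_{\mathbf t}-h_{\mathbf t'}\|_1\gtrsim\varepsilon\,\delta^{1+\sigma}\,\#\{k:t_k\ne t_k'\}.$$
By (14), two densities differing in one coordinate have Kullback–Leibler divergence $O(\varepsilon^{2\theta}\delta^{1+2\sigma})=O(\varepsilon^{2\theta}/n)$. Assouad's lemma (Tsybakov (2009), Chapter 2) gives a risk at least of order $\delta^\sigma\asymp\vartheta_n(s')$. □

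**Proof of Theorem 3.** Suppose that $q=1$ and $\theta\le\gamma$. Take as center the estimator of Proposition 2, computed on the second half of the sample. Take the radius (3), with $\alpha/2$ in place of $\alpha$. Theorem 1 gives honesty. Theorem 1, Proposition 2 and Markov's inequality give full adaptivity.

In every other case there is $\nu'>0$ such that the minimal sum of errors for testing
$$h=c\qquad\text{against}\qquad h\in\mathcal H_s,\quad\|h-c\|_q\ge n^{-1/2+\nu'}\tag{17}$$
tends to one. For $\theta>\gamma$, this follows from Theorem 2, since $\|\cdot\|_q\ge\|\cdot\|_1$.

For $q>1$, use the second prior. The support of $h_{\mathbf t}-c$ has expected area at most $\sum_t\pi_t=o(\delta^{1/4})$. So, with prior probability tending to one, Hölder's inequality gives
$$\|h_{\mathbf t}-c\|_q\ge\delta^{-(1-1/q)/4}\|h_{\mathbf t}-c\|_1\ge n^{-1/2+\nu(1-1/q)/4}.$$
This holds for every fixed small $\varepsilon$, so the claim follows with $\nu'=\nu(1-1/q)/4$.

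We finish with the usual reduction to testing, as in Robins and van der Vaart (2006). Choose $s'$ so large that $\vartheta_n(s')=o(n^{-1/2+\nu'})$. Suppose that an honest and fully adaptive ball exists, and accept $h=c$ exactly when
$$\|\tilde h-c\|_q\le\hat R\le C(s')\vartheta_n(s').$$
Since $c\in\mathcal H_{s'}$, the error of the first kind is at most $2\alpha+o(1)$. When the test accepts and $n$ is large, the ball contains no alternative of (17). By honesty, the error of the second kind is therefore at most $\alpha+o(1)$. As $3\alpha<1$, this is a contradiction. □

**Proof of Proposition 3.** The function $c$ is positive, is $\theta$-Hölder and has uniform margins, so only (A3) needs proof. We use the classical device of isolating one frequency of a lacunary series.

Let $\chi$ be a Schwartz function such that $y\mapsto\int\chi(x)e^{2\pi ixy}dx$ is supported in $(1/2,2)$ and equals $1$ at $y=1$. For $0<|t|\le1/2$, put $W_t=W(\cdot+t)-W$ and choose $j\ge0$ with $1/4<2^j|t|\le1/2$. For every $u$,
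$$\Big|\int_{\mathbb R}\big(W_t(u+2^{-j}x)-W_t(u)\big)\chi(x)\,dx\Big|=2^{-j\theta}|\sin(\pi2^jt)|\ge2^{-j\theta}/\sqrt2 .$$
The integrand is $O(2^{-j\theta}|x|^\theta|\chi(x)|)$. So, for a large constant $K$, the region $|x|>K/8$ contributes at most half of this lower bound. Since $|t|\le2^{-j}<4|t|$, it follows that $W_t$ has oscillation $\gtrsim|t|^\theta$ on every interval of length $K|t|$.

Choose $I$ on which $W$ is positive, which is possible because $W(0)>0$. Let $|z_1|\ge|z_2|$ and $v\in I$. Then
$$c(u+z_1,v+z_2)-c(u,v)=\lambda W_{z_1}(u)W(v)+\lambda W(u+z_1)W_{z_2}(v)+O(|z|).$$
As $u$ ranges over an interval of length $K|z|$, the first term has oscillation $\gtrsim|z|^\theta$ and the second has oscillation $O(|z|^{2\theta})$. This proves the required bound for small $|z|$. The case $|z_2|\ge|z_1|$ is symmetric. □
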